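# Tight Bounds on the Per-Receiver Accuracy of Rate Control for Multirate Multicast Sessions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Kar, Sarkar and Tassiulas gave a multirate multicast rate control algorithm that, with a constant step-size $\lambda$, approaches a neighborhood of the utility-maximizing rates. We determine how far a single receiver can remain from its optimal rate, for nondecreasing utilities with fixed bounds on slope and strong concavity. With $n$ receivers, penalty factor $K$ and bounded path lengths, the worst-case error is $\Theta(\sqrt{\lambda Kn})$, provided that $\lambda K$ is at most a small multiple of $1/n$ and is not exponentially small. The lower bound needs only three sessions per link and identical logarithmic utilities. It holds from every initial condition and survives averaging over time. With two sessions per link and fixed $K$, the worst case drops to $\Theta(\sqrt{\lambda\log n})$, for $n^{-3/2}\le\lambda\le1/\log_2n$. Changing the algorithm does not remove the dependence on $n$. For $n^{-1/2}\le\epsilon\le1/63$, bringing each receiver within $\epsilon$ of its optimal rate takes $\Theta(\sqrt n/\epsilon)$ rounds of unrestricted communication between receivers that share links. With two sessions per link it takes $\Theta((\log n)/\epsilon)$ rounds.**

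*Keywords*— **Flow control, Multirate multicast, Subgradient methods, Locality, Lower bounds.**

## I. Introduction

Utility maximization assigns a fair rate to every receiver in a network. A rate control algorithm can be judged by the total utility it achieves, or by how close it brings each receiver to that rate. In a large network the two criteria differ, since one receiver can be badly served with almost no effect on the total.

Kar, Sarkar and Tassiulas [1] proposed a very economical algorithm for multirate multicast. Each link reports only whether it is overloaded, and junction nodes direct these reports to their fastest receivers. The implemented protocol uses a constant step-size $\lambda$. Theorem 2 of [1] states that, in any fixed network, the rates approach a neighborhood of the optimum that shrinks with $\lambda$. The authors note that an explicit size is hard to obtain and that their implicit estimates may be far too pessimistic.

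The size matters for scalability. Standard subgradient analysis bounds the Euclidean error by $O(\sqrt{\lambda n})$ when there are $n$ receivers. One might expect this to consist of $n$ small oscillations, one per receiver, so that a single step-size would serve networks of all sizes.

We show that a constant fraction of the whole bound can instead fall on one receiver, as a lasting loss of throughput. We then show that every distributed algorithm faces a related obstacle. Both effects appear when three sessions share a link, and both depend only logarithmically on $n$ when at most two do. The network simulated in [1] has two sessions.

The table gives the worst-case orders for nondecreasing, strongly concave utilities. The slope and concavity bounds, the path length and the penalty factor are held fixed. The upper bounds hold for arbitrary multicast trees. The lower bounds hold already for unicast sessions, in the ranges of $\lambda$ and $\epsilon$ given in the abstract.

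| Sessions per link | Residual error of the algorithm of [1] | Rounds needed by the best algorithm for error $\epsilon$ |
|---|---|---|
| at most two | $\Theta(\sqrt{\lambda\log n})$ | $\Theta((\log n)/\epsilon)$ |
| three or more | $\Theta(\sqrt{\lambda n})$ | $\Theta(\sqrt n/\epsilon)$ |

By contrast, the total utility of fair unicast allocation can be approximated in polylogarithmically many rounds [2]. Our examples also show that the accuracy of one layer, observed in the simulations of [1], does not extend to all networks.

Section II states the problem, and Section III introduces the example networks. Section IV treats the algorithm of [1], and Section V treats arbitrary algorithms. Section VI discusses earlier work, and Section VII concludes. The proofs are in the appendices.

## II. Problem Statement

There are $n$ receivers, partitioned into multicast sessions $R_m$, each with a fixed tree. Link $l$ has capacity $c_l$ and is used by the set $S_l$ of receivers. Receiver $r$ has a rate $x_r\in X_r=[b_r,B_r]$ and a continuously differentiable utility $U_r$. The load of link $l$ is
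$$y_l(x)=\sum_{m:\,S_l\cap R_m\ne\emptyset}\ \max_{r\in S_l\cap R_m}x_r .$$
The problem is
$$\mathbf P:\qquad\text{maximize }\sum_rU_r(x_r)\quad\text{subject to}\quad y_l(x)\le c_l\ \ \forall l,\qquad x_r\in X_r\ \ \forall r.$$

We make the assumptions of [1], adding that utilities are nondecreasing.

*Assumption 1 (Feasibility):* $y_l(b)\le c_l$ for all $l$.

*Assumption 2 (Bounded slope):* $0\le U_r'\le A$ on $X_r$.

*Assumption 3 (Strong concavity):* For some $\gamma>0$, $U_r'(y)-U_r'(z)\ge\gamma(z-y)$ whenever $y<z$ in $X_r$.

Thus $\mathbf P$ has a unique solution $x^*$, and
$$B_r-b_r\le A/\gamma.\tag{1}$$

Let $\bar R$ be the size of the largest session, and let $\bar L\ge1$ bound the number of links on a path. As in [1], fix a penalty factor $K>A\bar R$.

Link $l$ is *congested* at step $t$ if $y_l(x^t)>c_l$. A congested link charges one unit to each session that uses it. The unit is passed down the tree to a receiver whose rate is largest among that session's receivers in $S_l$, with ties broken arbitrarily. If $p_r^t$ is the total charge to receiver $r$, the iteration of [1] is
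$$x_r^{t+1}=\big[x_r^t+\lambda\big(U_r'(x_r^t)-Kp_r^t\big)\big]_{X_r},\tag{2}$$
where the brackets denote projection.

## III. Preliminaries

### A. Terminology

The *residual error* of a trajectory of (2) is $\limsup_t\|x^t-x^*\|_\infty$. An unmarked norm is Euclidean.

Two receivers are *neighbors* if they share a link, and distances refer to this relation. In a *$T$-round algorithm*, each receiver's rate may be any function of shared random bits, global parameters such as $n$, and the data of the receivers within distance $T$. A receiver's data are its identity, session, utility, rate interval, initial rate, route, and the capacities on that route. This is the LOCAL model [3]. It includes $T$ iterations of (2) or of a link pricing algorithm, and it places no limit on message size, memory or computation.

A *standard network* has only unicast sessions, each with $U_r(x)=U(x)=\ln(1+x)$ and $X_r=[0,7]$. Here $A=1$ and $\gamma=1/64$, and any $K>1$ is allowed.

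We describe a standard network by its link-receiver incidence matrix $H$ and its capacities. Any such matrix can be routed. Lead each session through its links in a common order, and join consecutive ones by private links of capacity 7. The private links are never congested, so we ignore them, also when counting $\bar L$.

### B. Two Families of Networks

Both families have a distinguished receiver $o$, and each link has an *owner* among its users.

The *funnel* $F(k,j,D)$ has as receivers the nodes of a directed acyclic graph with three parts. Put $a=2^k$ and $W=2^j$.

1. There are nodes $o=o_0,o_1,\dots,o_k$. For each $i<k$ there are two middle nodes, each with an arc from $o_i$ and an arc to $o_{i+1}$.
2. A complete binary tree of depth $j$ is rooted at $o_k$, with arcs directed towards its $W$ leaves.
3. A directed path with $D$ further nodes starts at each leaf.

Each receiver owns one link, which it shares with its out-neighbors. Hence
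$$(Hx)_r=x_r+\sum_{r\to r'}x_{r'}.\tag{3}$$
There are $3k+2W-1+WD$ receivers, of which $W$ are sinks. Each link carries at most three sessions, and $\bar L\le3$.

The *stretched tree* $G(j,m)$ has as receivers the nodes of a tree with root $o$ and levels $0,\dots,jm$. A node at level $i<jm$ has two children if $m$ divides $i$, and one child otherwise. It owns one link per child, shared with that child only. Each leaf owns a link that it uses alone. There are fewer than $m2^{j+1}$ receivers. Each link carries at most two sessions, and $\bar L\le3$.

### C. Solution Approach

Suppose that all links of a funnel are full, and that every sink's rate changes by $\eta$. The binary tree adds these changes and the first part doubles the sum $k$ times, so $x_o$ changes by $\pm aW\eta$. For short paths, the link prices change by about $a^2W\eta$. Since prices must stay nonnegative, the largest possible effect is about $\sqrt{W\eta}$.

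Alternatively, long paths can carry a change from the sinks to $o$. Each path carries only a small share, so the paths can be very long before the prices are exhausted. This gives the lower bound on rounds.

The upper bounds rest on a monotonicity property of link penalties, which takes a stronger form when at most two sessions share a link.

## IV. Accuracy with Constant Step-Sizes

### A. Upper Bounds

**Theorem 1:** For every $\lambda>0$, every trajectory of (2) satisfies
$$\limsup_t\|x^t-x^*\|\le4\sqrt{\lambda K\bar LA\,n/\gamma}.\tag{4}$$
If every link carries at most two sessions, then also
$$\limsup_t\|x^t-x^*\|_\infty\le9\sqrt{\lambda K\bar LA\ln(6n)/\gamma}.\tag{5}$$

The proof is in Appendix II. The usual estimate grows linearly with $K\bar L$, whereas these bounds grow with its square root. This matters in multicast, where $K$ must exceed $A\bar R$.

### B. Lower Bounds

For bounded $\bar L$, the next theorem shows that (4) is tight in $\lambda$, $K$ and $n$ together, even for the average rate of one receiver.

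**Theorem 2:** There are absolute constants $c_0>0$ and $L_0$ with the following property. Let $K>1$ and $2^{-n/14}\le\lambda K\le c_0/n$. Then there is a standard network with at most $n$ receivers, at most three sessions per link and $\bar L\le L_0$, in which **every** trajectory of (2) satisfies
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}x_o^t\ \le\ x_o^*-c_0\sqrt{\lambda Kn}.$$

The proof is in Appendix III. Its constants are poor; for example, $L_0=10401$. If we may choose the initial rates, paths of three links suffice, and we can also match (5).

**Theorem 3:** Fix $K>1$. Let $n$ be sufficiently large in terms of $K$, and let $\lambda\ge n^{-3/2}$. In each case below there is a standard network with at most $n$ receivers and $\bar L\le3$, together with a periodic trajectory of (2), with the stated properties.

(a) If $\lambda\le1/n$: each link carries at most three sessions, and $x_o^t\le x_o^*-\sqrt{\lambda n}/1000$ for all $t$.

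(b) If $\lambda\le1/\log_2n$: each link carries at most two sessions, and $x_o^t\le x_o^*-\sqrt{\lambda\log_2n}/1000$ for all $t$.

The proof is in Appendix IV. Theorem 2 also forces the step-size to shrink as the network grows.

**Corollary 1:** Let $n^{-1/2}\le\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a suitable absolute constant. Suppose that $\lambda$ and $K>1$ guarantee residual error at most $\epsilon$, from zero initial rates, on all standard networks with at most $n$ receivers, at most three sessions per link and $\bar L\le L_0$. Then $\lambda=O(\epsilon^2/(Kn))$. Consequently, a receiver needs $\Omega(Kn/\epsilon^2)$ iterations merely to reach rate 1.

## V. Limits of Distributed Implementation

### A. Number of Rounds

Let a receiver delete all receivers at distance greater than $T$, solve the remaining instance of $\mathbf P$, and adopt its own rate in that solution. This is a $T$-round algorithm. It uses large messages and discloses utilities, so its role is to show what is possible in principle.

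**Theorem 4:** For $T\ge1$, the error of this algorithm at every receiver is at most
$$\frac A\gamma\cdot\frac{\sqrt{2n}}T .$$
If every link carries at most two sessions, the error is at most $(A/\gamma)(\log_2n)/T$.

These bounds do not depend on path lengths, capacities or group sizes. The proof is in Appendix II. No algorithm improves their order.

**Theorem 5:** Let $n^{-1/2}\le\epsilon\le1/63$, and consider any randomized $T$-round algorithm.

(a) If $T<\sqrt n/(756\epsilon)$, there is a standard network with at most $n$ receivers, $\bar L\le3$ and at most three sessions per link, on which $|x_o-x_o^*|>\epsilon$ with probability at least $1/2$.

(b) If $T<(\log_2n)/(252\epsilon)$, the same holds with at most two sessions per link.

The proof, in Appendix IV, applies even if all routes and utilities are known to every receiver. Only distant capacities need to be unknown.

### B. Discrete Layers

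In the measurement-based implementation of [1], traffic is sent in whole layers and links compare the measured load with their capacities. The simulated rates stay within one layer of $x^*$. This cannot be guaranteed in general.

**Theorem 6:** Let $n\ge8$ and $2^{-n/3}\le\Delta\le1/n$. Consider any algorithm, possibly centralized and randomized, that learns about capacities only by observing which links are congested when all rates are multiples of $\Delta$. There is a standard network with at most $n$ receivers, $\bar L\le3$ and at most three sessions per link, on which its estimate of $x_o^*$ has error at least $\sqrt{n\Delta}/100$ with probability at least $1/2$. This holds for any number of observations.

For $\Delta=1/n$, the error is at least $n/100$ layers. The proof is in Appendix IV.

## VI. Related Work

That a constant-step subgradient method reaches an $O(\sqrt\lambda)$ neighborhood under strong convexity is classical; see Nedić and Bertsekas [4]. Inequality (4) refines that argument by using the fact that rates rise slowly and fall quickly. Our main additions are the logarithmic bound (5) and the matching examples.

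Distributed approximation of the objective value has been studied extensively. Polylogarithmic round bounds are known for packing linear programs [5], [6] and for $\alpha$-fair packing [2]. Theorem 5 shows that these bounds have no counterpart for individual rates, even with bounded degrees and rates of constant order.

Beck, Nedić, Ozdaglar and Teboulle [7] obtained $O(1/T)$ convergence of unicast rates by a fast dual gradient method. With bounded degrees and bounded optimal prices, their Euclidean error bound is $O(\sqrt n/T)$. Theorem 5 shows that this order is optimal in its range, even for a single coordinate. Lower bounds such as those of Ouyang and Xu [8] concern first-order methods, while ours places no restriction on the computation.

The closest results on locality are the following. Rebeschini and Tatikonda [9] prove exponential decay of sensitivity for equality-constrained flow problems on expanders. Shin, Anitescu and Zavala [10] prove exponential decay for graph-structured nonlinear programs, for small perturbations and under regularity conditions. Their decay rate depends on conditioning. Theorems 4 and 5 give the worst-case decay for $\mathbf P$ with no such conditions. Christiansen, van der Hoog and Rotenberg [11] obtain a per-vertex guarantee for a different problem, local graph density, in $O(\epsilon^{-2}\log^2n)$ rounds.

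Several of our tools are borrowed. Testing a monotone operator against nonlinear functions of a difference is the idea behind completely accretive operators [12]. Bounding the energy in a ball by a boundary term follows proofs of Saint-Venant's principle [13]. The two-session part of Theorem 4 is a ball-growing argument, as in [14]. Addition and doubling gadgets are familiar from reductions of linear programs to flow problems [15].

## VII. Concluding Remarks and Future Work

The algorithm of [1] has low overhead in networks of any size, but its worst-case accuracy for an individual receiver deteriorates with size. With three sessions per link, a constant step-size that guarantees error $\epsilon$ costs $\Omega(n/\epsilon^2)$ iterations, while the best distributed algorithm needs $\Theta(\sqrt n/\epsilon)$ rounds.

These are worst-case statements, and they do not show that typical networks behave this way. We have not determined the best convergence time of (2) with diminishing step-sizes. We also do not know whether $O(\sqrt n/\epsilon)$ rounds can be achieved when links report only whether they are congested.

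## Appendix I: Link Penalties and Their Properties

Let $P_l(x)=\max\{0,y_l(x)-c_l\}$. This is a maximum of finitely many affine functions. Hence $\partial P_l(x)$ is the convex hull of the vectors
$$\theta\sum_m\mathbf e_{r_m},\qquad\theta\in\{0,1\}.\tag{6}$$
Here $\mathbf e_r$ is a coordinate vector, $m$ ranges over the sessions on $l$, and $r_m$ has the largest rate in $S_l\cap R_m$. The value $\theta=1$ is allowed if $y_l(x)\ge c_l$, and $\theta=0$ is allowed if $y_l(x)\le c_l$. In particular, the charge vector in (2) is a sum of one element of $\partial P_l(x^t)$ for each link.

The first lemma is the exact penalty property of [1, Lemma 2], in the form of optimality conditions. We include a proof.

**Lemma 1:** There are $q_l^*\in\partial P_l(x^*)$ such that $\pi=K\sum_lq_l^*$ satisfies
$$(U_r'(x_r^*)-\pi_r)(z-x_r^*)\le0\qquad\text{for all }r\text{ and all }z\in X_r.\tag{7}$$

*Proof:* Let $x$ maximize $\sum_rU_r-K\sum_lP_l$ over $\prod_rX_r$. Suppose that $y_l(x)>c_l$. By Assumption 1, some session has $\max x_r>\max b_r$, the maxima being over $S_l\cap R_m$. Lower all the rates attaining the first maximum by a small $\tau>0$. The utility falls by at most $A\bar R\tau$ and the penalty falls by at least $K\tau$, a contradiction. So $x$ is feasible, and therefore $x=x^*$. Now (7) is the optimality condition of the penalized problem. □

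Call $\psi:\mathbb R\to\mathbb R$ *admissible* if $\psi(z)=z$, or if every link carries at most two sessions and $\psi$ is odd and nondecreasing.

**Lemma 2:** If $\psi$ is admissible, $q\in\partial P_l(x)$ and $q'\in\partial P_l(x')$, then
$$\sum_r(q_r-q_r')\,\psi(x_r-x_r')\ge0.$$

*Proof:* The expression is affine in $q$ and in $q'$. So we may take both of the form (6), with parameters $\theta,r_m$ and $\theta',r_m'$. Put $d=x-x'$ and $\delta_m=x_{r_m}-x'_{r_m'}$. By maximality, $d_{r_m}\ge\delta_m\ge d_{r_m'}$. The expression is therefore at least
$$(\theta-\theta')\sum_m\psi(\delta_m).$$

If $\theta=1$ and $\theta'=0$, then $\sum_m\delta_m=y_l(x)-y_l(x')\ge0$. This gives $\sum_m\psi(\delta_m)\ge0$. Indeed, this is clear for the identity or for one session, and for two sessions $\delta_1\ge-\delta_2$ implies $\psi(\delta_1)\ge-\psi(\delta_2)$. The case $\theta=0$, $\theta'=1$ is symmetric, and the case $\theta=\theta'$ is immediate. □

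## Appendix II: Proofs of Theorems 1 and 4

*Proof of Theorem 1:* Put $Q=K\bar L>A$. Write $d=x^t-x^*$, $\hat d=x^{t+1}-x^*$ and $v_r=U_r'(x_r^t)-Kp_r^t$. Then $|v_r|\le Q$ and $\hat d_r\le d_r+\lambda A$. The projection gives $(\hat d_r-d_r-\lambda v_r)\hat d_r\le0$.

Let $\varphi$ be a convex function whose derivative $\psi$ is admissible. Decompose
$$v_r=\big(U_r'(x_r^t)-U_r'(x_r^*)\big)+\big(U_r'(x_r^*)-\pi_r\big)-\big(Kp_r^t-\pi_r\big).$$
Assumption 3, (7) and Lemma 2, applied to the three terms in turn, give
$$\sum_rv_r\psi(d_r)\le-\gamma\sum_rd_r\psi(d_r).$$

With $\xi_r=\psi(\hat d_r)-\psi(d_r)$, convexity and the projection inequality give
$$\varphi(\hat d_r)-\varphi(d_r)\le(\hat d_r-d_r)\psi(\hat d_r)\le\lambda v_r\psi(\hat d_r)\le\lambda v_r\psi(d_r)+\lambda Q|\xi_r|.$$
Also $|\xi_r|=2\max\{\xi_r,0\}-\xi_r$. Therefore the function $V(d)=\sum_r\big(\varphi(d_r)+\lambda Q\psi(d_r)\big)$ satisfies
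$$V(\hat d)-V(d)\le-\lambda\gamma\sum_rd_r\psi(d_r)+2\lambda Q\sum_r\big(\psi(d_r+\lambda A)-\psi(d_r)\big).\tag{8}$$

*The general case.* If $\lambda\gamma Q>A$, then (4) follows from (1). Otherwise take $\varphi(z)=z^2/2$, and put
$$Y=\|d+\lambda Q\mathbf1\|^2=2V(d)+n\lambda^2Q^2.$$
Since $Y\le2\|d\|^2+2n\lambda^2Q^2$, (8) shows that the next value of $Y$ is at most
$$Y-2\lambda\gamma\|d\|^2+4\lambda^2QAn\le(1-\lambda\gamma)Y+6\lambda^2QAn.$$
As $\lambda\gamma<1$, we obtain $\limsup Y\le6\lambda QAn/\gamma$. Finally, $\|d\|\le\sqrt Y+\lambda Q\sqrt n$ and $\lambda Q\le\sqrt{\lambda QA/\gamma}$. Since $\sqrt6+1<4$, this proves (4).

*Two sessions per link.* Put $\kappa=\ln(6n)$. If $\kappa\lambda\gamma Q>A$, then (5) follows from (1). Otherwise take
$$\varphi(z)=\cosh\beta z,\qquad\beta=\sqrt{\kappa\gamma/(4\lambda QA)}.$$
Then $\beta\lambda A\le\beta\lambda Q\le1/2$. With $\Phi=\sum_r\cosh\beta d_r$, it follows that $\Phi/2\le V(d)\le3\Phi/2$. It also follows that $\psi(z+\lambda A)-\psi(z)\le2\beta^2\lambda A\cosh\beta z$. Writing $u_r=\beta d_r$, we get from (8)
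$$V(\hat d)-V(d)\le-\lambda\gamma\sum_r(u_r\sinh u_r-\kappa\cosh u_r).$$

For $|u|\ge\kappa+2$ we have $u\sinh u\ge|u|\cosh u-1\ge(\kappa+1)\cosh u$. For smaller $|u|$ we have $(\kappa+1)\cosh u\le e^{2\kappa+2}$. In both cases $u\sinh u-\kappa\cosh u\ge\cosh u-e^{2\kappa+2}$. Hence
$$V(\hat d)\le(1-2\lambda\gamma/3)V(d)+\lambda\gamma ne^{2\kappa+2}.$$
Thus $\limsup V\le\frac32ne^{2\kappa+2}$. Since $e^{\beta|d_r|}\le4V(d)$, we obtain $\limsup\beta\|d\|_\infty\le3\kappa+2\le4.5\kappa$, which is (5). □

*Proof of Theorem 4:* Fix a receiver $o$, and let $\Gamma_i$ be the set of receivers within distance $i$ of it. Let $x'$ solve the problem restricted to $\Gamma_T$, and put $d=x^*-x'$ on $\Gamma_T$. Assume $d_o\ne0$. Lemma 1 gives price vectors $\pi$ and $\pi'$ for the two problems.

Fix $i<T$. Every link used by $\Gamma_i$ has all its users in $\Gamma_{i+1}$, so it has the same penalty function in both problems. Let $\tilde\pi$ and $\tilde\pi'$ be the contributions of these links to $\pi$ and $\pi'$. For admissible $\psi$, Lemma 2 gives
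$$\sum_{r\in\Gamma_{i+1}}(\tilde\pi_r-\tilde\pi_r')\psi(d_r)\ge0.$$

For $r\in\Gamma_i$ we have $\tilde\pi_r=\pi_r$ and $\tilde\pi_r'=\pi_r'$. By (7) for both problems and Assumption 3, the summand is at most $-\gamma d_r\psi(d_r)$.

For every other $r$, the summand is at most $A|\psi(d_r)|$. Indeed, if $d_r>0$, then (7) gives $\tilde\pi_r\le\pi_r\le U_r'(x_r^*)\le A$, while $\tilde\pi_r'\ge0$. The case $d_r<0$ is symmetric. Therefore
$$\gamma\sum_{r\in\Gamma_i}d_r\psi(d_r)\le A\sum_{r\in\Gamma_{i+1}\setminus\Gamma_i}|\psi(d_r)|.\tag{9}$$

Put $u_r=\gamma|d_r|/A$, which is at most 1 by (1). Let $E_i=\sum_{r\in\Gamma_i}u_r^2$ and $n_i=|\Gamma_{i+1}\setminus\Gamma_i|$. With $\psi(z)=z$, (9) gives $0<E_i\le n_i$. By Cauchy–Schwarz, it also gives $E_i^2\le n_i(E_{i+1}-E_i)$. Hence
$$\frac1{E_i}-\frac1{E_{i+1}}\ge\frac1{n_i+E_i}\ge\frac1{2n_i}.$$
Summing over $i<T$ and using $\sum_in_i\le n$, we get $1/u_o^2\ge T^2/(2n)$. This is the first bound.

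With two sessions per link, take $\psi(z)=\operatorname{sign}z$ for $|z|\ge|d_o|$, and $\psi(z)=0$ otherwise. Let $N_i$ count the receivers in $\Gamma_i$ with $|d_r|\ge|d_o|$. Then (9) gives $N_{i+1}\ge(1+u_o)N_i$. Thus $n\ge(1+u_o)^T\ge2^{u_oT}$, which is the second bound. □

## Appendix III: Proof of Theorem 2

We end each branch of a funnel with a small cell that cannot keep its links full. The funnel adds up the unused capacity, amplifies it, and subtracts it from the rate of $o$.

*The network.* Put
$$J=10400,\qquad\nu=1/J,\qquad L_0=J+1,\qquad\rho=33\sqrt{L_0\lambda Kn}.$$
Take $c_0$ small enough that the hypothesis on $\lambda K$ implies $\rho\le\nu/5$ and $n\ge28$.

Let $W=2^j$ be the largest power of 4 not exceeding $n/7$. Then $j\ge2$ is even and $W>n/28$. Let $a=2^k$ be the largest power of 2 not exceeding $\nu/(5\rho)$. Since $a\le(\lambda K)^{-1/2}\le2^{n/28}$, we have $k\le W$. So $F(k,j,2)$ has at most $7W\le n$ receivers.

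A *cell* is a path $r_1\to r_2\to r_3$, where $r_1$ is a leaf of the binary tree. Call the links owned by $r_1$ and $r_3$ *heavy*, and all other links *light*. Replace each heavy link by $J$ identical links in series, but keep a single row of $H$ for them. Thus row $l$ has penalty factor $K_l=KJ$ if it is heavy, and $K_l=K$ if it is light. Each receiver uses at most one heavy row, and $\bar L\le L_0$.

Give each light row the price $\mu_l=1/6$. In each cell, give the rows of $r_1$ and $r_3$ the prices $2\nu$ and $\nu$. All entries of $H^\top\mu$ lie in $[1/6,1/2]$. Define $x^*$ by $U'(x_r^*)=(H^\top\mu)_r$, so that $x_r^*\in[1,5]$, and take the capacities to be $Hx^*$. The Karush–Kuhn–Tucker conditions show that $x^*$ is optimal.

*The dynamics.* Consider any trajectory, and put $d=x^t-x^*$. By (4), $\|d\|\le\rho$ from some time on. We discard the earlier steps. The iterates are then interior, so the projection never acts.

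Let $s=Hd$ be the vector of excess loads, and let $\chi_l$ be the indicator of $s_l>0$. Each step adds $\lambda v$ to $d$, where
$$v=f-H^\top\omega,\qquad f_r=U'(x_r^t)-U'(x_r^*),\qquad\omega_l=K_l\chi_l-\mu_l.$$
Note that $|f_r|\le|d_r|$ and $f_rd_r\le0$.

Choose a sequence of time horizons along which the average of $d_o$ tends to its upper limit. Pass to a subsequence along which the averages of the finitely many bounded quantities used below all converge. Denote these limits by $\langle\cdot\rangle$. Telescoping $d$ and $\|d\|^2$ gives
$$\langle v\rangle=0,\qquad2\langle d\cdot v\rangle+\lambda\langle\|v\|^2\rangle=0.\tag{10}$$

*Step 1: Heavy rows are rarely congested.* Define $z$ by requiring $Hz$ to be 1 on heavy rows and 0 on light rows. By (3), $z$ takes the values $2,-1,1$ on each cell. Its magnitude doubles at each level up the binary tree, and again from $o_{i+1}$ to $o_i$. A middle node has the same magnitude as its out-neighbor. Summing the geometric series gives
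$$\|z\|^2\le2W+8W^2+8a^2W^2\le(5aW)^2.$$
From $z\cdot\langle v\rangle=0$ we get $\sum_{\rm heavy}\langle\omega_l\rangle=z\cdot\langle f\rangle\le5aW\rho\le\nu W$. The heavy prices sum to $3\nu W$. Hence
$$KJ\sum_{\rm heavy}\langle\chi_l\rangle\le4\nu W.\tag{11}$$

*Step 2: Light links are nearly full, and overloads are small.* Write $v_r=U'(x_r^t)-\alpha_r-\beta_r$, where $\alpha_r\in[0,3K]$ is the penalty from light rows and $\beta_r\in\{0,KJ\}$ is the penalty from a heavy row. Then
$$v_r^2\le1+2\alpha_r^2+2\beta_r^2\le1+6K\alpha_r+2KJ\beta_r.$$
By (10), $\langle\alpha_r\rangle\le1$. A heavy row has at most two users, so (11) gives $\sum_r\langle\beta_r\rangle\le8\nu W$. Thus
$$\langle\|v\|^2\rangle\le7K\cdot7W+16KW=65KW.$$

Since $d\cdot v\le-s\cdot\omega$, (10) gives $\langle s\cdot\omega\rangle\le65\lambda KW/2$. Write $s_l^+=\max\{s_l,0\}$. On a light row $s_l\omega_l\ge|s_l|/6$, and on a heavy row $s_l\omega_l\ge s_l^+/6$. Therefore
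$$Z:=\sum_{\rm light}\langle|s_l|\rangle+\sum_{\rm heavy}\langle s_l^+\rangle\le195\,\lambda KW.\tag{12}$$
The constant here does not involve $J$.

*Step 3: Every cell oscillates.* Fix a cell, and index its receivers and their rows by $1,2,3$. Put
$$g=d_2-d_3=s_2-2s_3,\qquad\Lambda=\lambda KJ.$$
The light row 2 penalizes $r_2$ and $r_3$ equally. So one step changes $g$ by $\tau-\Lambda(\chi_1-\chi_3)$, where
$$\tau=\lambda(\nu+f_2-f_3)\in[\lambda\nu/2,\ 3\lambda\nu/2].$$

Let $\theta$ start at the initial value of $g$ and increase by $\tau$ at each step. Then $g-\theta$ is always a multiple of $\Lambda$. Let $\zeta(u)$ be the distance from $u$ to $\Lambda\mathbb Z$, so that $|g|\ge\zeta(\theta)$. Since $\zeta$ is 1-Lipschitz,
$$\int_\theta^{\theta+\tau}\zeta(u)\,du\le\tau\big(\zeta(\theta)+\tau/2\big)\le\tfrac32\lambda\nu\,(|g|+\lambda\nu).$$
The function $\zeta$ is periodic with mean $\Lambda/4$. Over $T$ steps, the left sides therefore sum to at least $(\Lambda/4)(T\lambda\nu/2)-O(1)$. Hence $\langle|g|\rangle\ge\Lambda/12-\lambda\nu\ge\Lambda/13$, and
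$$\langle|s_3|\rangle\ge\Lambda/26-\langle|s_2|\rangle/2.\tag{13}$$

*Step 4: The losses accumulate at $o$.* By (3), $H=I+N$, where $N$ is the nilpotent adjacency matrix of the funnel. So $d=\sum_{i\ge0}(-N)^is$. The coefficient of $s_r$ in $d_o$ thus counts the directed paths from $o$ to $r$, with signs given by their parity.

There are at most $a$ such paths for every $r$. For the owner of a heavy row there are exactly $a$, all of the even length $2k+j$ or $2k+j+2$. Hence
$$d_o/a\le\sum_{\rm heavy}s_l+\sum_{\rm light}|s_l|.$$
Substitute $s_l=2s_l^+-|s_l|$ on the heavy rows, and apply (13) and (12):
$$\langle d_o\rangle/a\le2Z-W\Lambda/26\le(390-400)\lambda KW=-10\lambda KW.$$
Since $a>\nu/(10\rho)$ and $W>n/28$,
$$\langle d_o\rangle\le-\frac{\nu\lambda Kn}{28\rho}=-\frac{\nu}{924\sqrt{L_0}}\sqrt{\lambda Kn}.$$
Decreasing $c_0$ if necessary completes the proof. □

*Proof of Corollary 1:* Choose $c_1>0$ so small that, whenever $\lambda K\le c_1$, the integer $n'=\lfloor c_0/(\lambda K)\rfloor$ satisfies $\lambda Kn'\ge c_0/2$ and $2^{-n'/14}\le\lambda K$.

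If $\lambda K>c_1$, consider one receiver on one link of capacity 3. Its rate exceeds 3 infinitely often, and each time it then drops by at least $\min\{3,3c_1/4\}$. If $c_0/n<\lambda K\le c_1$, apply Theorem 2 with $n'\le n$. In both cases the residual error exceeds an absolute positive constant, which we take as $\epsilon_0$.

So $\lambda K\le c_0/n$. By Theorem 2, either $\lambda K<2^{-n/14}$ or $c_0\sqrt{\lambda Kn}\le\epsilon$. Since $\epsilon^2/n\ge n^{-2}$, both alternatives give $\lambda K=O(\epsilon^2/n)$. Finally, a rate grows by at most $\lambda$ per step. □

## Appendix IV: Proofs of Theorems 3, 5 and 6

Here the funnel has no heavy links. In either family, fix $\mu\in[1/7,1/6]$. Let $\ell_r\in\{1,2,3\}$ be the number of links used by $r$, and define $x_r^\circ\in[1,6]$ by $U'(x_r^\circ)=\mu\ell_r$. Call a rate vector $x$ *supported* if it is optimal for the capacities $Hx$.

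In a funnel, define a vector $d^h$ with $d_o^h=h$ as follows.

- It equals $h2^{-i}$ at $o_i$, and $-h2^{-i-1}$ at the two middle nodes that follow $o_i$.
- It equals $(-1/2)^ih/a$ at depth $i$ of the binary tree.
- It changes sign along each arc of the final paths.

Then $Hd^h$ vanishes except on the links owned by the sinks. On all of those it takes one common value, of magnitude $|h|/(aW)$.

**Lemma 3:** (a) In $F(k,j,D)$, the vector $x^\circ+d^h+e$ is supported if
$$|h|\Big(2a+\frac D{aW}\Big)+(4a+j+D)\|e\|_\infty\le\frac17.$$
(b) In $G(j,m)$, the vector $x^\circ+d$ is supported if $\|d\|_\infty\le1/(21m)$.

*Proof:* Consider any displacement $d$. Process the receivers in topological order, starting from $o$. If $r$ owns $i_r\in\{1,2\}$ links, give each of them the value
$$\sigma_l=\frac1{i_r}\Big(|d_r|+\sum_{l'}\sigma_{l'}\Big),$$
where $l'$ ranges over the links that $r$ uses but does not own.

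We claim that $x^\circ+d$ is supported if every $\sigma_l\le1/7$. In that case $|d_r|\le2/7$, so the rates lie in $(0,7)$. Put $f_r=U'(x_r^\circ+d_r)-U'(x_r^\circ)$, and define $w_l=(f_r-\sum_{l'}w_{l'})/i_r$ in the same order. Then $H^\top w=f$, and $|w_l|\le\sigma_l$ by induction. So the prices $\mu+w_l$ are nonnegative and sum along each route to the marginal utility. All links are full, and the claim follows from the Karush–Kuhn–Tucker conditions.

(a) For $d=d^h$, we have $\sigma_{o_0}=|h|$ and $\sigma_{o_{i+1}}=2\sigma_{o_i}+3|h|2^{-i-1}$. Hence $\sigma_{o_k}=|h|(2a-1/a)$. The binary tree adds less than $|h|/a$, and a final path adds $D|h|/(aW)$.

For $d=e$, we have $\sigma_{o_{i+1}}\le2\sigma_{o_i}+3\|e\|_\infty$, so $\sigma_{o_k}\le4a\|e\|_\infty$. The remaining nodes add at most $(j+D)\|e\|_\infty$. The values $\sigma$ are nondecreasing along arcs and subadditive in $d$, which proves (a).

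(b) Put $\eta=\|d\|_\infty$. By induction, $\sigma_l\le2m\eta$ on every link not owned by a leaf. Indeed, a branching node gives at most $(\eta+2m\eta)/2\le(m+1)\eta$, and each of the next $m-1$ nodes adds at most $\eta$. A leaf then gives at most $3m\eta\le1/7$. □

*Proof of Theorem 5:* Take $\mu=1/6$. We construct two instances whose optimal rates at $o$ differ by $3\epsilon$, but whose data agree within distance $T$ of $o$. The output of $o$ has the same distribution in both. No output is within $\epsilon$ of both optima, so the algorithm fails with probability at least $1/2$ on one of them.

(a) Let $a$ be the largest power of 2 not exceeding $1/(63\epsilon)$. Then $a\le\sqrt n/63$. Let $W$ be the largest power of 2 with $aW\le\sqrt n/3$, and put $D=a^2W$. The funnel has at most $6a^2W^2\le n$ receivers, and
$$D=a\cdot aW>\frac1{126\epsilon}\cdot\frac{\sqrt n}6>T.$$
For $h=3\epsilon$ we have $h(2a+D/(aW))=9a\epsilon\le1/7$. So $x^\circ$ and $x^\circ+d^h$ are both supported. Their capacity vectors differ only on links used by the sinks alone, and the sinks are at distance at least $D$ from $o$.

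(b) Use $G(j,m)$ with $m=\lfloor1/(63\epsilon)\rfloor$ and $j=\lceil\frac12\log_2n\rceil$. It has fewer than $(\sqrt n/63)\cdot4\sqrt n$ receivers. Let $d_r=(-1)^i3\epsilon$ at level $i$. By Lemma 3, $x^\circ$ and $x^\circ+d$ are both supported. Their capacity vectors differ only on links used by the leaves alone. The leaves are at distance $jm\ge(\log_2n)/(252\epsilon)>T$ from $o$. □

*Proof of Theorem 6:* Take $\mu=1/6$ and $D=0$. Let $W$ be the largest power of 2 not exceeding $n/4$. Let $a$ be the largest power of 2 not exceeding $(4W\Delta)^{-1/2}$, a number that is at least 1. Since $k\le\frac12\log_2(1/\Delta)\le n/6$, the funnel has at most $n$ receivers.

Take $|h|=aW\Delta/4$. Then $2a|h|\le1/8$, so $x^\circ$ and $x^\circ+d^h$ are both supported. The two instances differ only on the links owned by the sinks, whose common capacity changes from 2 to $2\pm\Delta/4$. Choose the sign of $h$ so that $\lfloor c_l/\Delta\rfloor$ does not change.

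Loads that are multiples of $\Delta$ then congest the same links in both instances. So the algorithm's estimate has the same distribution in both. But the optimal rates of $o$ differ by
$$|h|>\sqrt{W\Delta}/16>\sqrt{n\Delta}/50,$$
and the theorem follows. □

*Proof of Theorem 3:* Put $P=\lceil6K\rceil$, $\mu=K/P\in[1/7,1/6]$ and $C=3KP$. In both cases $\lambda\to0$ as $n\to\infty$, so we may assume $2C\lambda<1$.

*A periodic trajectory.* In either family, consider for each receiver the recursion
$$z_r^{t+1}=z_r^t+\lambda\big(U'(z_r^t)-K\ell_r\mathbf1[P\text{ divides }t]\big).$$
If $|z_r^0-x_r^\circ|\le C\lambda$, each of the first $P$ steps has size at most $3K\lambda$, and the iterates stay in $(0,7)$.

Starting at $x_r^\circ+C\lambda$, these iterates are at least $x_r^\circ$. Then $U'\le K\ell_r/P$ throughout, so $z_r^P\le z_r^0$. Starting at $x_r^\circ-C\lambda$ gives the reverse inequality. By continuity, there is a $P$-periodic solution with $\|z^0-x^\circ\|_\infty\le C\lambda$.

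Each step without a penalty raises the rate by at least $\lambda/8$. Hence $z_r^t\le z_r^0-\lambda/8$ for $0<t<P$. It follows that $z^t$ is a trajectory of (2) whenever the capacities satisfy
$$0<(Hz^0)_l-c_l\le\lambda/8\qquad\text{for all }l,\tag{14}$$
since then all links are congested when $P$ divides $t$, and none otherwise.

Suppose that a vector $g$ has $\|Hg\|_\infty\le\lambda/64$ and $g_o=h\ge\lambda/16$. Suppose also that
$$x=z^0-(\lambda/32)\mathbf1+g$$
is supported. For $c=Hx$, the differences in (14) lie in $[\lambda/64,7\lambda/64]$. So $z^t$ is a trajectory, $x^*=x$, and
$$x_o^*-z_o^t\ge h-\lambda/32\ge h/2\qquad\text{for all }t.$$
It remains to choose the network and $g$. Note that $x=x^\circ+g+e$ with $\|e\|_\infty\le(C+1)\lambda$.

(a) Use $F(k,j,0)$. Let $W$ be the largest power of 2 not exceeding $n/4$, and let $a$ be the largest power of 2 not exceeding $(\lambda W)^{-1/2}$. Then $k=O(\log n)$, so there are at most $n$ receivers for large $n$.

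Take $g=d^h$ with $h=aW\lambda/64$. Then $\|Hg\|_\infty=\lambda/64$ and $2ah\le1/32$. Also $(4a+j)\lambda\to0$. For large $n$, Lemma 3(a) shows that $x$ is supported, and $h\ge\lambda/16$. Finally,
$$h/2\ge\sqrt{\lambda W}/256\ge\sqrt{\lambda n}/1000.$$

(b) Use $G(j,m)$ with $j=\lfloor\frac14\log_2n\rfloor-1$ and $m=\lfloor(\lambda j)^{-1/2}\rfloor$. For large $n$ we have $j\ge\frac15\log_2n$ and $1\le m\le n^{3/4}$. So there are fewer than $n$ receivers.

Put $h=\lambda jm/64$, and let $g_r=(-1)^ih\,(1-i/(jm))$ at level $i$. Then $\|Hg\|_\infty=\lambda/64$ and $mh\le1/64$. Also $m\lambda\le\sqrt\lambda\to0$. For large $n$, Lemma 3(b) shows that $x$ is supported, and $h\ge\lambda/16$. Finally,
$$h/2\ge\sqrt{\lambda j}/256\ge\sqrt{\lambda\log_2n}/1000.\qquad\square$$
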